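\documentclass{article}
\usepackage{amsmath,amssymb,amsthm}

\newcommand{\n}{\mathbf{not}\,}
\newcommand{\lar}{\leftarrow}
\newcommand{\lfp}{\mathit{lfp}}
\newcommand{\gfp}{\mathit{gfp}}
\newcommand{\WF}{\mathit{WF}}
\newcommand{\KK}{\mathit{KK}}
\newcommand{\At}{\mathit{At}}
\newcommand{\All}{\mathit{All}}
\newcommand{\kn}{\preceq_{kn}}
\newcommand{\two}{\mathbf{2}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cT}{\mathcal{T}}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}

\title{Moore's and Reiter's operators are the only\\
sound uniform revision operators}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Denecker, Marek and Truszczy\'nski derived the main semantics of default
and autoepistemic logics from a symmetric approximating operator, by
constructions that make sense in every complete lattice. One
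construction gives Moore's expansions and another gives Reiter's
extensions. We ask what other constructions there are. Call a method of
deriving a revision operator {\em sound} if all its fixpoints are
supported. Call it {\em uniform} if it commutes with the maps that
preserve the approximating operator, the least element and the limits of
increasing chains. We prove that exactly two methods defined on all
complete lattices are sound and uniform: Moore's and Reiter's. Neither
condition mentions reducts, least fixpoints or minimality. Likewise,
exactly two sound uniform methods yield approximating operators on
belief pairs. Their least fixpoints are the Kripke-Kleene and
well-founded fixpoints, which are also the most precise bounds on
supported and stable fixpoints that are invariant under complete
embeddings. A second classification of sound methods requires uniformity
only for complete lattice homomorphisms and holds also for finite
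lattices alone, but assumes a splitting property. It leaves three
semantics: Moore's, Reiter's and the order dual of Reiter's.
\end{abstract}

\section{INTRODUCTION}

Default logic \cite{re80} and autoepistemic logic \cite{mo85} both
describe an agent whose rules refer to its own beliefs. They disagree on
whether a belief may be its own justification, and for many years this
disagreement obstructed attempts to relate them \cite{ko88,mt93,got95}.
Denecker, Marek and Truszczy\'nski \cite{dmt00} located it precisely.
Building on Fitting's work on logic programs \cite{fi02}, they assigned
to each theory an operator on belief pairs and derived three further
operators from it. Under Konolige's translation the two logics have the
same four operators. Moore's semantics comes from one of them and
Reiter's from another. The construction became approximation fixpoint
theory \cite{dmt00a}, and the same operators now organize the semantics
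of programs with aggregates \cite{pdb07} and of argumentation
\cite{st13}.

This work leaves open why these operators, and no others, keep appearing.
The operator behind Reiter's semantics freezes the negative assumptions
and takes a least fixpoint in the positive ones. There are good informal
arguments for doing so \cite{dmt11}. But one could freeze other
occurrences, unfold the theory first, or nest fixpoints to any depth.
Many variants of expansions have in fact been proposed \cite{ko88,mt93},
as have further algebraic semantics \cite{dmt04,bvd15}. Are the operators
of \cite{dmt00} a few members of a large family, or are they the whole
family?

Earlier axiomatic results do not answer this question. Brass and Dix
\cite{bd97} characterized stable models by invariance under program
transformations. One of these deletes clauses such as $p\lar p$, so the
rejection of self-support is an axiom. In the algebraic setting it is
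known that the standard constructions obey splitting laws \cite{vgd06},
that the well-founded fixpoint is preserved by surjective homomorphisms
\cite{bv15}, and that it satisfies several laws of iteration theories
\cite{ce15}. These are properties of given operators, and we are looking
for a converse. The closest precedent is the theorem that the least
fixpoint is the only way to choose fixpoints of continuous maps that
commutes with strict continuous maps \cite{pl83,sp00}. This condition is
known as {\em uniformity}, and we take it from that work. In our case,
however, the object to be determined is an entire operator. It need not
be monotone, and it may have many fixpoints or none.

We consider arbitrary methods that turn each symmetric approximating
operator, on each complete lattice, into a revision operator on that
lattice. We impose two conditions. The first is uniformity. It says that
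a fragment of a formalism is treated as it is within the whole, and that
independent theories are revised independently. The second is soundness.
It says that a belief state which survives revision consists exactly of
what the theory yields from that state. Our main result is that {\em
Moore's and Reiter's methods are the only ones that meet both conditions}
(Theorem \ref{main}). The conditions determine the operators at every
point, not only their fixpoints. In particular, they force the
Gelfond-Lifschitz reduct \cite{gl88} on any method that does not accept
$p$ on the strength of $p\lar p$.

The proof associates with a uniform method a set of words over the
alphabet $\{+,-\}$. The words tell how far the method follows a chain of
positive and negative dependencies before it consults the current
beliefs. Soundness on cyclic programs leaves only two possible sets, and
each of them determines the method on all lattices.

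The main theorem fails if we admit only finite lattices, or require
uniformity only for complete lattice homomorphisms. We show that a
classification survives both changes if we add a splitting property. The
fixpoints are then Moore's, Reiter's, or the order duals of Reiter's
(Theorem \ref{modular}). On finite normal programs, with full uniformity,
only supported and stable models remain (Corollary \ref{programs}).

We then extend the main theorem to approximating operators on belief
pairs, so that all four operators of \cite{dmt00} are accounted for
(Theorem \ref{pairs}). We also show that no bound on expansions or
extensions that is invariant under complete embeddings improves on the
Kripke-Kleene or the well-founded fixpoint (Theorem \ref{best}). We close
with the consequences for the two logics, including the answer to a
question of \cite{dmt00} about the McDermott-Doyle scheme.

\section{PRELIMINARIES}

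A {\em system} is a pair $(L,A)$, where $L$ is a complete lattice and
$A\colon L\times L\to L$ is monotone in its first argument and
antimonotone in its second. We usually denote the system by $A$, and we
call it {\em finite} if $L$ is finite. The four operators of
\cite{dmt00,dmt00a} are
\[
\begin{array}{ll}
M_A(x)=A(x,x), & \cA(x,y)=(A(x,y),A(y,x)),\\[2pt]
R_A(x)=\lfp(A(\cdot,x)),\qquad & \cA^{st}(x,y)=(R_A(y),R_A(x)).
\end{array}
\]
Fixpoints of $M_A$ are called {\em supported}, and fixpoints of $R_A$ are
called {\em stable}. We will also meet the dual operator
$R^*_A(x)=\gfp(A(\cdot,x))$.

The {\em knowledge ordering} on $L^2$ is defined by $(x,y)\kn(x',y')$ if
$x\le x'$ and $y'\le y$. The operators $\cA$ are exactly the symmetric
approximating operators of \cite{dmt00a}. Both $\cA$ and $\cA^{st}$ are
$\kn$-monotone. Their least fixpoints are the {\em Kripke-Kleene
fixpoint} $\KK(A)$ and the {\em well-founded fixpoint} $\WF(A)$.

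Let $\All$ be the set of interpretations of a set $\At$ of atoms, and let
$\mathcal W$ be the lattice of subsets of $\All$ under reverse inclusion.
A modal theory $T$ gives a system $(\mathcal W,\mathcal D^l_T)$. Here
$\mathcal D^l_T(P,S)$ consists of the interpretations that satisfy $T$
when negative occurrences of $K$ are evaluated in $P$ and positive ones
in $S$. A default theory $\Delta=(D,W)$ gives a system
$(\mathcal W,\mathcal E^l_\Delta)$. Here $\mathcal E^l_\Delta(P,S)$
consists of the models of $W$ that satisfy the consequent of every
default whose prerequisite holds throughout $P$ and each of whose
justifications holds somewhere in $S$. Finally, a normal logic program
$\Pi$ gives a system on the subsets of $\At$. The set $A_\Pi(X,Y)$
consists of the heads of the clauses whose positive body atoms are in $X$
and whose negated body atoms are outside $Y$. We identify sets of atoms
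with maps into $\two=\{0,1\}$. The fixpoints in the three cases are as
follows \cite{dmt00,fi02}.
\begin{center}
\begin{tabular}{l|ll}
 & $M_A$ & $R_A$\\ \hline
modal theory & $D_T$: Moore's expansions & $D^{st}_T$: extensions\\
default theory & $E_\Delta$: weak extensions
  & $E^{st}_\Delta$: Reiter's extensions\\
program & supported models & stable models
\end{tabular}
\end{center}

A {\em translation} from $(L,A)$ to $(L',A')$ is a map $h\colon L\to L'$
that preserves $\bot$ and least upper bounds of nonempty chains, and
satisfies
\[
h(A(x,y))=A'(h(x),h(y)).
\]
Translations are monotone. A {\em homomorphism} is a translation that
preserves the least upper and greatest lower bounds of all subsets.

Two familiar maps motivate this definition. The standard embedding of
programs into default logic is the translation
$X\mapsto\{I\in\All\colon X\subseteq I\}$. It preserves neither the
greatest element nor binary meets. Next, a default theory gives the
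operator
\[
(X,Y)\mapsto Cn\bigl(W\cup\{\gamma\colon
\tfrac{\alpha\,:\,\beta_1,\ldots,\beta_k}{\gamma}\in D,\
\alpha\in X,\ \neg\beta_1,\ldots,\neg\beta_k\notin Y\}\bigr),
\]
both on deductively closed theories and on all sets of formulas that
contain the tautologies. The inclusion of the first lattice in the second
is a translation that does not preserve binary joins.

A {\em method} $t$ on a class of systems assigns to each system $(L,A)$
in the class an arbitrary map $t_A\colon L\to L$. The method is
\begin{enumerate}
\item {\em sound} if $t_A(x)=x$ always implies $A(x,x)=x$;
\item {\em uniform} if $h\circ t_A=t_{A'}\circ h$ for every translation
$h$ between systems $A$ and $A'$ of the class;
\item {\em weakly uniform} if this equation holds for every homomorphism.
\end{enumerate}
Except in Corollary \ref{programs}, the class consists of all systems or
of all finite systems. We write $t_\Pi$ for $t_{A_\Pi}$.

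Products of systems are formed coordinatewise. The projections are
homomorphisms, so a weakly uniform method acts coordinatewise on a
product. Every translation $h$ is the embedding $x\mapsto(x,h(x))$
followed by a projection. Thus, uniformity amounts to the two
requirements named in the introduction: agreement on fragments, and
independent revision of independent systems.

The following fact is standard. It is proved by induction on the stages
of the two iterations.

\begin{lemma}\label{fusion}
Let $h$ preserve $\bot$ and least upper bounds of nonempty chains. If $f$
and $g$ are monotone and $h\circ f=g\circ h$, then $h(\lfp(f))=\lfp(g)$.
\end{lemma}

It follows that $R$ is uniform and, dually, that $R^*$ is weakly uniform.
Clearly, $M$ is uniform and all three methods are sound.

We will compare the behavior of a method on different systems by means of
invariant subsets of their product. By a {\em complete sublattice} we
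mean a subset closed under all joins and meets, including the empty ones.

\begin{lemma}\label{closed}
Let $(L,A)$ be a system and let $F\subseteq L$ be closed under $A$. Then
$t_A(F)\subseteq F$ in each of the following cases.
\begin{enumerate}
\item The method $t$ is weakly uniform and $F$ is a complete sublattice.
\item The method $t$ is uniform on all systems, $F$ contains $\bot$ and
is closed under least upper bounds of chains, and every subset of $F$
that has an upper bound in $F$ has a least such bound.
\end{enumerate}
\end{lemma}

\begin{proof}
In the first case the inclusion of $F$ in $L$ is a homomorphism. In the
second case, add a new greatest element $\infty$ to $L$. Extend $A$ to a
system $A^+$ by setting $A^+(u,\infty)=\bot$ for all $u$, and
$A^+(\infty,v)=\infty$ for $v\in L$. The set $F\cup\{\infty\}$ is a
complete lattice and is closed under $A^+$. The inclusions of $L$ and of
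$F\cup\{\infty\}$ in $L\cup\{\infty\}$ are translations. Hence, for
$x\in F$, the element $t_A(x)=t_{A^+}(x)$ lies in
$L\cap(F\cup\{\infty\})=F$.
\end{proof}

\section{UNIFORM REVISION}

We can now state our main result.

\begin{theorem}\label{main}
Let $t$ be a uniform method on all systems.
\begin{enumerate}
\item If $t$ is sound, then $t=M$ or $t=R$.
\item If $t$ is sound on finite systems, then it agrees with $M$ on all
finite systems or with $R$ on all finite systems.
\end{enumerate}
\end{theorem}

We begin by determining $t$ on a small class of programs. A program,
finite or not, is {\em simple} if every clause has the form $p\lar q$ or
$p\lar\n q$, and no two clauses have the same head. Let
$w=w_1\cdots w_n$ be a word over $\{+,-\}$. A {\em path} with word $w$ is
a sequence $p_0,\ldots,p_n$ of atoms, not necessarily distinct, such that
the program contains $p_{i-1}\lar p_i$ when $w_i=+$, and
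$p_{i-1}\lar\n p_i$ when $w_i=-$. At most one path of each length starts
at a given atom. Let $\nu(w)$ be the parity of the number of minus signs
in $w$, and let $\oplus$ denote addition modulo 2.

\begin{lemma}\label{code}
Let $t$ be a uniform method on all systems. There is a set $C$ of words,
none of which is a proper prefix of another, such that the following
hold for every simple program $\Pi$ and every atom $p$.
\begin{enumerate}
\item If a path from $p$ to $q$ has its word $w$ in $C$, then
$t_\Pi(X)(p)=X(q)\oplus\nu(w)$ for all $X$.
\item If no path from $p$ has its word in $C$, then $t_\Pi(X)(p)$ does
not depend on $X$.
\end{enumerate}
\end{lemma}

\begin{proof}
We evaluate the program in a lattice $Z$ whose elements record how far
they have been propagated. (It is a one-branch version of the ordering of
trees in \cite{ac93}.) The lattice consists of the chain
\[
0_0<0_1<\cdots<0_\omega<1_\omega<\cdots<1_1<1_0
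\]
and of elements $\xi_n$, $n<\omega$, subject only to $0_n<\xi_n<1_n$ and
transitivity. We call the subscript of an element its {\em index}.

The upper bounds of a set containing $\xi_n$ lie in the finite chain
$\xi_n<1_n<\cdots<1_0$, so there is a least one. A set containing no
$\xi_n$ has its least upper bound in the displayed chain. Thus, $Z$ is a
complete lattice. The only nonempty chains without a greatest element are
the infinite subsets of $\{0_n\colon n<\omega\}$, and their least upper
bound is $0_\omega$.

Let $s_+\colon Z\to Z$ raise finite indices by one and keep the index
$\omega$. Let $s_-$ do the same and also interchange the symbols 0 and 1.
Then $s_+$ is monotone and $s_-$ is antimonotone. For a simple program
$\Pi$, define a system $\hat A$ on $Z^{\At}$ by
\[
\hat A(u,v)(p)=
\begin{cases}
s_+(u(q)) & \text{if $p\lar q$ is in $\Pi$},\\
s_-(v(q)) & \text{if $p\lar\n q$ is in $\Pi$},\\
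0_\omega & \text{if $p$ is the head of no clause}.
\end{cases}
\]
Let $\xi\in Z^{\At}$ have the constant value $\xi_0$, and put
$\tau=t_{\hat A}(\xi)$.

Fix a set $X$ of atoms. Define $h_X\colon Z^{\At}\to\two^{\At}$ by
letting $h_X(u)(p)$ be $0$, $1$ or $M_\Pi^n(X)(p)$ according as $u(p)$
has the form $0_n$, $1_n$ or $\xi_n$. This map is monotone, because
distinct elements $\xi_n$ are incomparable. It preserves $\bot$ and least
upper bounds of chains. It also carries $\hat A$ to $A_\Pi$, because
$M_\Pi^{n+1}(X)(p)$ is $M_\Pi^n(X)(q)$ for the clause $p\lar q$, and the
negation of that value for $p\lar\n q$. So $h_X$ is a translation. Since
$h_X(\xi)=X$, we obtain
\begin{equation}\label{generic}
t_\Pi(X)=h_X(\tau).
\end{equation}

Now let $p_0,\ldots,p_n$ be a path with word $w$. We claim that whether
$\tau(p_0)=\xi_n$ depends only on $w$, and not on the path or the
program. Let $\rho_k$ fix the elements of $Z$ of index at most $k$ and
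send all others to $\xi_{k+1}$. Its image $Z_k$ is a finite lattice, and
$\rho_k$ preserves $\bot$ and least upper bounds of chains. Moreover,
$\rho_{k+1}\circ s_\pm=s_\pm\circ\rho_k$, and $\rho_0$ sends every value
$\hat A(u,v)(p)$ to $\xi_1$. Define a system $B_w$ on
$Z_n\times Z_{n-1}\times\cdots\times Z_0$, with coordinates numbered from
$0$ to $n$, by
\[
B_w(u,v)_{i-1}=
\begin{cases}
s_+(u_i) & \text{if $w_i=+$},\\
s_-(v_i) & \text{if $w_i=-$},
\end{cases}
\qquad B_w(u,v)_n=\xi_1.
\]
By these observations, $u\mapsto(\rho_{n-i}(u(p_i)))_{0\le i\le n}$ is a
translation from $\hat A$ to $B_w$. It sends $\xi$ to
$(\xi_0,\ldots,\xi_0)$. Hence $\rho_n(\tau(p_0))$ is coordinate $0$ of
$t_{B_w}(\xi_0,\ldots,\xi_0)$, which depends only on $w$. Since
$\rho_n(z)=\xi_n$ exactly when $z=\xi_n$, the claim follows.

Let $C$ consist of the words $w$ for which $\tau(p_0)=\xi_{|w|}$. If $w$
is a proper prefix of $w'$, then a path with word $w'$ begins with a path
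with word $w$, so $w$ and $w'$ cannot both be in $C$. Assertion (1)
follows from (\ref{generic}). Under the hypothesis of (2), $\tau(p)$ has
the form $0_n$ or $1_n$, or else $\tau(p)=\xi_n$ and no path of length
$n$ starts at $p$. In each case $h_X(\tau)(p)$ does not depend on $X$.
\end{proof}

For Moore's method the set $C$ is $\{+,-\}$. For Reiter's it consists of
the words $+^j-$, since that method follows positive dependencies until
it has passed one negation. Other uniform methods give other sets. For
instance, $M_A\circ M_A$ gives all words of length two. The next lemma
shows that soundness excludes all the others. Its proof is in the spirit
of the theory of circular codes \cite{bpr10}.

\begin{lemma}\label{twocodes}
If $t$ is also sound on finite systems, then $C=\{+,-\}$ or
$C=\{+^j-\colon j\ge0\}$.
\end{lemma}

\begin{proof}
For a nonempty word $\sigma=\sigma_0\cdots\sigma_{N-1}$, let $\Pi_\sigma$
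be the simple program whose atoms are the integers modulo $N$, and in
which $i$ depends on $i+1$ with the sign $\sigma_i$. It has two supported
models if $\nu(\sigma)=0$, and none otherwise. The empty word is not in
$C$, for otherwise $t$ would be the identity on $\Pi_-$.

If some path from an atom has its word in $C$, draw an arrow from the
atom to the end of that path. At most one arrow leaves each atom. By
Lemma \ref{code}, the equation $t_{\Pi_\sigma}(X)=X$ prescribes the value
of each atom without an arrow, and it prescribes $X(p)\oplus X(q)$ for
each arrow from $p$ to $q$. If the arrows form no cycle, the equation has
a solution. If $\nu(\sigma)=0$, every cycle of arrows passes an even
number of negations, and so $k$ cycles give $2^k$ solutions. By
soundness, there is at least one cycle of arrows if $\nu(\sigma)=1$, and
at most one if $\nu(\sigma)=0$.

If $+^m\in C$, then each atom of $\Pi_{+^m}$ has an arrow to itself.
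Hence $m=1$.

Next, let $\sigma=+^j-$ and $n=j+1$. Take a cycle of arrows in
$\Pi_\sigma$ and follow it once around from an atom $i$. Let
$0=d_0<d_1<\cdots<d_r=mn$ be the accumulated lengths of its paths. The
numbers $d_0,\ldots,d_{r-1}$ are distinct modulo $n$. In the program
$\Pi_{\sigma^{2m}}$, the words of the paths from an atom depend only on
its residue modulo $n$. Therefore
\[
\Gamma=\{i+d_k,\ i+d_k+mn\colon 0\le k<r\}
\]
is a cycle of arrows in that program, and so is its shift $\Gamma+n$.
Since $\nu(\sigma^{2m})=0$, the two cycles coincide, and $i+n\in\Gamma$.
The only elements of $\Gamma$ congruent to $i$ modulo $n$ are $i$ and
$i+mn$. Hence $m=1$. We have shown that, for each $j$, some rotation
$+^a{-}+^{j-a}$ of $\sigma$ is a concatenation of words from $C$.

The case $j=0$ gives $-\in C$. If also $+\in C$, the prefix property
gives $C=\{+,-\}$. Otherwise every word in $C$ contains a minus sign, and
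so the rotation $+^a{-}+^{j-a}$ is itself in $C$. By induction on $j$ we
must have $a=j$, since for $a<j$ the rotation has the proper prefix
$+^a-$, which is already in $C$. Thus, $C$ contains all the words
$+^j-$. Every word with a minus sign begins with one of them, so $C$
contains nothing else.
\end{proof}

It remains to pass from simple programs to arbitrary systems. We run a
simple program alongside the given system and use its atoms to certify
facts about the other coordinates.

\begin{proof}[Proof of Theorem \ref{main}]
Fix a system $(L,A)$ and $x\in L$. Lemma \ref{twocodes} leaves two cases,
and which one holds depends only on $t$.

{\em Case 1: $C=\{+,-\}$.} Let $\Pi=\{b\lar a,\ c\lar\n a\}$. In the
product $A_\Pi\times A$, let $F$ consist of the pairs $(X,y)$ such that
\begin{itemize}
\item[(i)] if $a\in X$, then $y=x$;
\item[(ii)] if $b\in X$ and $c\notin X$, then $y=A(x,x)$.
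\end{itemize}
We check the hypotheses of Lemma \ref{closed}(2). Let $(X_1,y_1)$ and
$(X_2,y_2)$ be in $F$. The set $A_\Pi(X_1,X_2)$ does not contain $a$. If
it contains $b$ but not $c$, then $a\in X_1\cap X_2$, and so
$A(y_1,y_2)=A(x,x)$. Thus, $F$ is closed under the product operator. It
contains $(\emptyset,\bot)$. It is closed under least upper bounds of
chains, since the first coordinate is eventually constant along a chain.

Let $H\subseteq F$ have an upper bound in $F$, and let $(X,y)$ be the
least upper bound of $H$ in the product. If $a\in X$, then some member of
$H$ and the upper bound both have second coordinate $x$. So $(X,y)$
satisfies (i). If it satisfies (ii), we are done. If not, then $b\in X$
and $c\notin X$, some member of $H$ has second coordinate $A(x,x)$, and
so $y>A(x,x)$. Every upper bound of $H$ in $F$ must then contain $c$, and
$(X\cup\{c\},y)$ is the least one.

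Since $(\{a\},x)\in F$, we conclude that $(t_\Pi(\{a\}),t_A(x))\in F$. By
Lemma \ref{code}, $t_\Pi(\{a\})$ contains $b$ but not $c$. Hence
$t_A(x)=M_A(x)$.

{\em Case 2: $C=\{+^j-\colon j\ge0\}$.} Let $\Pi$ consist of
$c_0\lar\n a$ and of the clauses $c_{j+1}\lar c_j$, $j\ge0$. Define a
second system on $L$ by $A'(u,v)=A(u,x)$. In $A_\Pi\times A\times A'$,
let $F$ consist of the triples $(X,y,y')$ such that
\begin{itemize}
\item[(i)] if $a\in X$, then $y=x$;
\item[(ii)] if $X$ contains no $c_j$, then $y=y'\le R_A(x)$.
\end{itemize}
Let $(X_1,y_1,y_1')$ and $(X_2,y_2,y_2')$ be in $F$. Again,
$A_\Pi(X_1,X_2)$ does not contain $a$. If it contains no $c_j$, then
$X_1$ contains no $c_j$ and $a\in X_2$. In that case
\[
A(y_1,y_2)=A(y_1,x)=A'(y_1',y_2')\le A(R_A(x),x)=R_A(x).
\]
So $F$ is closed under the product operator. It contains the least
element. Condition (ii) is preserved by all joins. Condition (i) is
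preserved by the join of a chain, because the members containing $a$ form
a final segment. As in Case 1, it is also preserved by the join of a set
bounded in $F$. Thus, Lemma \ref{closed}(2) applies.

Put $z=t_A(x)$. The triple $(\{a,c_0\},x,z)$ is in $F$. The path from
$c_j$ to $a$ has the word $+^j-$, so $t_\Pi(\{a,c_0\})$ contains no
$c_j$. Condition (ii), applied to the image of the triple, gives
\[
z=t_{A'}(z)\le R_A(x).
\]
If $t$ is sound on $A'$, then $z=A'(z,z)=A(z,x)$. Since $R_A(x)$ is the
least fixpoint of $A(\cdot,x)$, it follows that $z=R_A(x)$. The system
$A'$ is finite whenever $A$ is, so both assertions of the theorem follow.
\end{proof}

The theorem covers every definition written in the same terms as $M$ and
$R$. Let {\em expressions} be built from variables and $\bot$ by forming
$A(e_1,e_2)$ and $\lfp\,z.e$. In the latter, each free occurrence of $z$
in $e$ must lie within an even number of second arguments, which makes
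$e$ monotone in $z$. By induction and Lemma \ref{fusion}, the value of an
expression commutes with translations. An expression with no free
variable other than $x$ therefore defines a uniform method.

\begin{corollary}
If the method defined by an expression is sound on finite systems, then
the expression is equivalent on finite systems to $A(x,x)$ or to
$\lfp\,z.A(z,x)$. The same holds with all systems in place of finite ones.
\end{corollary}

For general methods, Theorem \ref{main} needs both infinite lattices and
translations other than homomorphisms. To see this, note that
$A(R_A(\bot),x)\le R_A(\bot)$. Iterating $A(\cdot,x)$ downward from
$R_A(\bot)$ thus leads to a fixpoint, which we denote by $G_A(x)$. The
method $G$ is sound. It commutes with every translation that preserves
greatest lower bounds of nonempty chains. Hence it is weakly uniform on
all systems and uniform on finite systems. On the program $\{p\lar p\}$
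its only fixpoint is $\emptyset$, unlike $M$ and $R^*$. On
$\{a\lar\ ,\ c\lar c,\ c\lar\n a\}$ it has the fixpoint $\{a,c\}$, unlike
$R$.

\section{MODULAR REVISION}

The method $G$ has an evident defect. It lets the clause $c\lar\n a$
influence $c$ although $a$ is true both before and after the revision. We
now show that a condition excluding such behavior restores a
classification, even for finite systems and weakly uniform methods.

A system on a product $L\times U$ is {\em stratified} if it has the form
\[
((u,k),(v,k'))\mapsto(A(u,v),\,B^{u,v}(k,k')).
\]
Each $B^{u,v}$ is then a system on $U$. The projection on $L$ is a
homomorphism. So a weakly uniform method $t$ revises $(x,k)$ to a pair
$(y,k^*)$ with $y=t_A(x)$. We call
\[
(B^{x,x},B^{x,y},B^{y,x},B^{y,y})
\]
the {\em profile} of the upper level. The method is {\em modular} if
$k^*$ is determined by $U$, $k$ and the profile. In other words, the
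upper level may consult the lower one only through its old and its
revised value.

For $M$ we have $k^*=B^{x,x}(k,k)$. For $R$ we have
$k^*=\lfp(B^{y,x}(\cdot,k))$, which is the splitting property of
Vennekens, Gilis and Denecker \cite[Proposition 3.9]{vgd06}. The dual
formula holds for $R^*$. So all three methods are modular.

\begin{theorem}\label{modular}
Let $t$ be a sound, weakly uniform and modular method on all systems, or
on all finite systems. Then one of the methods $M$, $R$ and $R^*$ has the
same fixpoints as $t$ on every system of the class.
\end{theorem}

Fix such a method $t$. We will use three observations.
\begin{itemize}
\item[(a)] If $A$ ignores its second argument, then $t_A$ is monotone.
Indeed, Lemma \ref{closed}(1) applies to $\{(y,y')\colon y\le y'\}$ in
$A\times A$.
\item[(b)] If the profile is $(B,B,B,B)$, then $k^*=t_B(k)$. Indeed, the
product of a one-element system and $B$ has the same profile.
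\item[(c)] Modularity applies to a coordinate of any system, stratified
or not. Let $\pi\colon L\to U$ be the projection on a factor of $L$.
Suppose that $\pi(A(u,v))=B^{u,v}(\pi(u),\pi(v))$, where $A$ and $B$
together form a stratified system on $L\times U$. Then
$u\mapsto(u,\pi(u))$ is a homomorphism into that system. Hence
$\pi(t_A(x))$ is the value determined by $\pi(x)$ and the profile of $B$.
\end{itemize}

For $U=\two$ we write $\Phi(k;B_1,B_2,B_3,B_4)$ for the value determined
by $k$ and a profile that occurs in some system. We denote the constant
systems on $\two$ by $0$ and $1$, and the system of the program
$\{p\lar p\}$ by $I$. By (a), the map $t_I$ is the identity or a
constant. These three possibilities will give the three semantics.

The main step concerns an atom with the clauses $c\lar c$ and
$c\lar\n a$, where $a$ is currently true. The difficulty is that the
method may look at the revised value of $a$. We show that if this could
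make $c$ true, then on some program there would be no consistent way to
revise at all.

\begin{lemma}\label{loop}
Assume that $t_I(0)=0$. Let $\pi\colon L\to\two$ be a coordinate of a
system $A$, and let $\pi(A(u,v))=\pi(u)\vee\neg a(v)$ for a monotone map
$a\colon L\to\two$. If $\pi(x)=0$ and $a(x)=1$, then $\pi(t_A(x))=0$.
\end{lemma}

\begin{proof}
Let $y=t_A(x)$ and suppose that $\pi(y)=1$. Apply (c) with
$B^{u,v}(k,k')=k\vee\neg a(v)$. The profile is $(I,I,I,I)$ if $a(y)=1$,
and $(I,1,I,1)$ if $a(y)=0$. By (b), the first profile would give
$\pi(y)=0$. Hence $a(y)=0$, and
\begin{equation}\label{inverter}
\Phi(0;I,I,I,I)=0,\qquad \Phi(0;I,1,I,1)=1.
\end{equation}

Apply (c) again, now taking for $B^{u,v}$ the constant
$\pi(u)\vee\neg a(v)$. This gives $\Phi(0;0,1,1,1)=1$. Put two copies of
this upper level above $A$. In the resulting system on
$L\times\two\times\two$, the triples $(u,k,k')$ with $k\le k'$ form a
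complete sublattice closed under the operator. Both projections on
$L\times\two$ are homomorphisms. Lemma \ref{closed}(1), applied to
$(x,0,1)$, therefore gives $\Phi(1;0,1,1,1)=1$.

Next, by soundness, $t$ revises $1$ to $0$ in the program
$\{e\lar\n e\}$. Apply (c) to this program, with the constant
$B^{u,v}=\neg v$. Together with the previous paragraph, we obtain
\begin{equation}\label{copier}
\Phi(1;0,1,0,1)=0,\qquad \Phi(1;0,1,1,1)=1.
\end{equation}

Now consider the program $\Pi$ with the clauses
\[
e\lar\n e,\qquad b\lar c,\qquad b\lar\n e,\qquad
c\lar c,\qquad c\lar\n b,
\]
and let $Y=t_\Pi(\{e,b\})$. The projection on $e$ is a homomorphism, so
$Y(e)=0$. The atom $b$, with the constant $B^{u,v}=u(c)\vee\neg v(e)$,
has the profile $(0,1,Y(c),1)$. By (\ref{copier}), $Y(b)=Y(c)$. The atom
$c$, with $B^{u,v}(k,k')=k\vee\neg v(b)$, has the profile $(I,I,I,I)$ if
$Y(b)=1$, and $(I,1,I,1)$ otherwise. By (\ref{inverter}),
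$Y(c)=\neg Y(b)$. This is a contradiction.
\end{proof}

Reversing the order of every lattice preserves systems, homomorphisms,
soundness and modularity, and it interchanges $R$ and $R^*$. So the lemma
has a dual. Assume that $t_I(1)=1$ and that
$\pi(A(u,v))=\pi(u)\wedge\neg c(v)$, with $c$ monotone. If $\pi(x)=1$ and
$c(x)=0$, then $\pi(t_A(x))=1$.

\begin{proof}[Proof of Theorem \ref{modular}]
Fix a system $(L,A)$ of the class. All auxiliary systems below are finite
when $L$ is.

{\em Case 1: $t_I$ is the identity.} By soundness, it suffices to show
that $A(x,x)=x$ implies $t_A(x)=x$. Let $\Pi$ have the clauses
\[
a\lar a,\n c,\qquad c\lar c,\qquad c\lar\n a.
\]
By Lemma \ref{loop} and its dual, $t_\Pi(\{a\})=\{a\}$. Let $F$ consist
of the pairs $(X,y)$ such that $a\in X$ implies $x\le y$, and $c\notin X$
implies $y\le x$. This is a complete sublattice of the product. Let
$(X_1,y_1),(X_2,y_2)\in F$. If $a\in A_\Pi(X_1,X_2)$, then
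$y_2\le x\le y_1$, and so $A(y_1,y_2)\ge x$. If
$c\notin A_\Pi(X_1,X_2)$, then $y_1\le x\le y_2$, and so
$A(y_1,y_2)\le x$. Thus, Lemma \ref{closed}(1) applies. From
$(\{a\},x)\in F$ we get $(\{a\},t_A(x))\in F$, that is, $t_A(x)=x$.

{\em Case 2: $t_I$ is constantly $0$.} Suppose first that $t_A(x)=x$. By
soundness, $A(x,x)=x$, and so $R_A(x)\le x$. Form the stratified system
on $L\times\two$ with $B^{u,v}=I$ if $x\le v$, and $B^{u,v}=1$ otherwise.
By (b), $t$ revises $(x,1)$ to $(x,0)$. The set
\[
F=\{(y,k)\colon k=1\text{ or }y\le R_A(x)\}
\]
is a complete sublattice. It is closed under the operator, because
$u\le R_A(x)$ and $x\le v$ imply $A(u,v)\le R_A(x)$. Since $(x,1)\in F$,
also $(x,0)\in F$. Hence $x=R_A(x)$.

Conversely, suppose that $x=R_A(x)$. Let $x_\gamma$ be the stages of the
iteration of $A(\cdot,x)$ from $x_0=\bot$, and let $\alpha$ be the least
ordinal with $x_\alpha=x$. On the chain $[0,\alpha]$, write
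$\gamma^+=\min(\gamma+1,\alpha)$. Define a system $V$ on
$[0,\alpha]\times\two$ by $V((\gamma,k),(\gamma',k'))=(\delta,l)$, where
\[
\delta=\begin{cases}\gamma^+&\text{if }k'=0,\\0&\text{otherwise,}\end{cases}
\qquad
l=\begin{cases}k&\text{if }\gamma'=\alpha,\\1&\text{otherwise.}\end{cases}
\]
By Lemma \ref{loop}, the second coordinate of $t_V(\alpha,0)$ is $0$. The
profile of the first coordinate is therefore $(B,B,B,B)$, where
$B(\gamma,\gamma')=\gamma^+$. By (a), $t_B$ is monotone and so has a
fixpoint. By soundness, that fixpoint is $\alpha$. Now (b) and (c) give
$t_V(\alpha,0)=(\alpha,0)$.

In $V\times A$, let $F$ consist of the triples $(\gamma,k,y)$ such that
$x_\gamma\le y$, and $k=0$ implies $y\le x$. It is a complete sublattice,
since $\gamma\mapsto x_\gamma$ preserves joins. Let $(\gamma,k,y)$ and
$(\gamma',k',y')$ be in $F$. If $k'=0$, then
$A(y,y')\ge A(x_\gamma,x)=x_{\gamma^+}$. If $k=0$ and $\gamma'=\alpha$,
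then $y\le x\le y'$, and so $A(y,y')\le x$. Thus, $F$ is closed under the
product operator. From $(\alpha,0,x)\in F$ we get
$(\alpha,0,t_A(x))\in F$, that is, $t_A(x)=x$.

{\em Case 3: $t_I$ is constantly $1$.} This is the dual of Case 2, and it
gives the fixpoints of $R^*$.
\end{proof}

With full uniformity, we obtain a statement that refers to nothing but
finite programs.

\begin{corollary}\label{programs}
Let $t$ be a sound and uniform method defined only on the systems of
finite normal programs. Suppose that it is modular for stratifications
given by a partition of the atoms into two levels. Then its fixpoints are
the supported models for all programs, or the stable models for all
programs.
\end{corollary}

\begin{proof}
Every system $A$ on a finite powerset comes from a program. For each
$p\in A(X,Y)$, take the clause with head $p$, positive body $X$ and
negated body atoms $\At\setminus Y$. For a finite lattice $L$ define
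\[
e(z)=\{w\in L\colon z\not\le w\},\qquad
r(X)=\bigvee\{z\colon e(z)\subseteq X\}.
\]
Both maps are monotone and preserve $\bot$, and $r\circ e$ is the
identity. Given a system $A$ on $L$, let
$\check A(X,Y)=e(A(r(X),r(Y)))$. Then $e$ and $r$ are translations
between $A$ and $\check A$. Set $t'_A=r\circ t_{\check A}\circ e$.

If $A$ comes from a program, then $t$ commutes with $e$, so $t'_A=t_A$.
If $h$ is a translation from $A$ to $A'$, then $e'\circ h\circ r$ is a
translation between programs, where $e'$ and $r'$ belong to $A'$. Hence
\[
h\circ t'_A=r'\circ(e'\circ h\circ r)\circ t_{\check A}\circ e
=r'\circ t_{\check A'}\circ e'\circ h=t'_{A'}\circ h.
\]
So $t'$ is a uniform extension of $t$ to all finite systems. It is sound,
because $e$ is an injective translation. For a stratified system on
$L\times U$, apply $e$ and $r$ to the two factors separately. This embeds
the system in a stratified program whose profile consists of the systems
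$\check B$, for $B$ in the original profile. Thus, $t'$ is modular, and
Theorem \ref{modular} applies. Finally, the map sending a one-element
system to $0$ is a translation into $I$. So $t_I(0)=0$, which excludes
$R^*$.
\end{proof}

\section{BELIEF PAIRS}

We turn to the 3- and 4-valued semantics. A {\em pair method} $\cT$
assigns to each system an operator $\cT_A$ on $L^2$. It is {\em sound} if
every fixpoint of $\cT_A$ is a fixpoint of $\cA$. It is {\em uniform}
({\em weakly uniform}) if it commutes with $h\times h$ for every
translation (homomorphism) $h$. It is {\em approximating} if each $\cT_A$
is $\kn$-monotone and maps pairs of the form $(x,x)$ to pairs of that
form. In this case the equation $\cT_A(x,x)=(t_A(x),t_A(x))$ defines a
method $t$, the {\em restriction} of $\cT$. We do not assume that $\cT_A$
is symmetric.

We use an algebraic form of the familiar device of giving each atom of a
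program two copies (see, for instance, \cite{jnssy06}). The {\em double}
of $A$ is the system on $L^2$, with the coordinatewise order, defined by
\[
\tilde A((u_1,u_2),(v_1,v_2))=(A(u_1,v_2),A(u_2,v_1)).
\]
Then $M_{\tilde A}=\cA$ and $R_{\tilde A}=\cA^{st}$. The diagonal map
$x\mapsto(x,x)$ is an injective homomorphism from $A$ to $\tilde A$.

\begin{lemma}\label{double}
If $\cT$ is a weakly uniform approximating pair method with restriction
$t$, then $\cT_A=t_{\tilde A}$ for every system $A$.
\end{lemma}

\begin{proof}
For $u,v\in L^2$, write $\cT_{\tilde A}(u,v)=(T^l(u,v),T^r(u,v))$. Let
$f(u,v)$ be the first coordinate of $T^l(u,v)$, and let $g(u,v)$ be the
second coordinate of $T^r(u,v)$. Since $\cT$ is approximating, $f$ is
monotone in $u_2$ and antimonotone in $v_1$, and the reverse holds for
$g$.

The set $\{(u,u')\colon u\kn u'\}$ is a complete sublattice of
$L^2\times L^2$, and it is closed under $\tilde A\times\tilde A$. As in
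Lemma \ref{closed}(1), it follows that $T^l$ and $T^r$ are $\kn$-monotone
in both arguments. Hence $f$ is antimonotone in $u_2$ and monotone in
$v_1$, and again the reverse holds for $g$.

So $f$ and $g$ depend on neither $u_2$ nor $v_1$. Using the diagonal
homomorphism for the first equality, we obtain
\[
\cT_A(x,y)=(f,g)((x,x),(y,y))=(f,g)((x,y),(x,y))=t_{\tilde A}(x,y).
\qedhere
\]
\end{proof}

The restriction of a sound uniform approximating pair method is sound and
uniform. Theorem \ref{main} and Lemma \ref{double} thus give the
following result.

\begin{theorem}\label{pairs}
There are exactly two sound, uniform and approximating pair methods on
all systems: $A\mapsto\cA$ and $A\mapsto\cA^{st}$. The least fixpoint of
such a method is $\KK(A)$ for all $A$, or $\WF(A)$ for all $A$.
\end{theorem}

In \cite{dmt00}, these two fixpoints serve to approximate skeptical
reasoning. One might hope to obtain better bounds by a construction that
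is not the least fixpoint of a revision operator. A {\em bound} on a
class of systems assigns to each system $A$ a pair $(a_A,b_A)\in L^2$. It
is {\em invariant} if $(h(a_A),h(b_A))=(a_{A'},b_{A'})$ for every
injective homomorphism $h$ from $A$ to $A'$.

\begin{theorem}\label{best}
On the class of all systems, and on the class of finite systems, the
following hold.
\begin{enumerate}
\item $\KK$ is the $\kn$-greatest invariant bound such that
$a_A\le x\le b_A$ for all supported fixpoints $x$ of all systems $A$.
\item $\WF$ is the $\kn$-greatest invariant bound such that
$a_A\le x\le b_A$ for all stable fixpoints $x$ of all systems $A$.
\end{enumerate}
\end{theorem}

\begin{proof}
We prove (2). If $x$ is stable, then $(x,x)$ is a fixpoint of $\cA^{st}$,
and so $\WF(A)\kn(x,x)$. For a homomorphism $h$, the map $h\times h$
preserves $\kn$-joins and commutes with the stable operators. By Lemma
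\ref{fusion}, $\WF$ is invariant (compare \cite{bv15}).

Now take any bound with the stated properties, and let $\WF(A)=(x,y)$.
This pair is a stable fixpoint of $\tilde A$. Invariance under the
diagonal gives $(a_A,a_A)\le(x,y)\le(b_A,b_A)$ coordinatewise. Hence
$(a_A,b_A)\kn\WF(A)$. The proof of (1) is the same, with $\cA$ in place
of $\cA^{st}$.
\end{proof}

\section{DEFAULT AND AUTOEPISTEMIC LOGICS}

Let us apply a sound uniform method, defined on all systems, to modal and
default theories. By Theorem \ref{main}, it yields $D_T$ and $E_\Delta$
for all theories, or else $D_T^{st}$ and $E_\Delta^{st}$ for all
theories. By Theorem \ref{pairs}, the only such approximating methods on
belief pairs yield $\mathcal D_T$ and $\mathcal E_\Delta$, or else
$\mathcal D_T^{st}$ and $\mathcal E_\Delta^{st}$. In this sense, the two
families of operators in \cite{dmt00} are complete.

The choice between the two methods is settled by a single theory. Let
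$Q_p$ be the set of interpretations in which $p$ is true. If $Q_p$ is a
fixpoint for the theory $\{Kp\supset p\}$, the method is Moore's. If it
is not, the method is Reiter's.

It was asked in \cite{dmt00} whether the fixpoints of $D^{st}_T$ fit the
scheme of McDermott and Doyle \cite{mcdd80,mcd82}. For a modal logic
$\mathcal S$, an {\em $\mathcal S$-expansion} of $T$ is a theory $E$ such
that
\[
E=Cn_{\mathcal S}(T\cup\{\neg K\varphi\colon\varphi\notin E\}).
\]
Here $Cn_{\mathcal S}$ includes propositional consequence. Shvarts
\cite{sh90} proved that Moore's consistent expansions are exactly the
consistent {\bf KD45}-expansions. For extensions, the question is settled
by the modal form of the well-known program $\{p\lar p,\ p\lar\n p\}$
(compare \cite{dmt04}). Theorem \ref{main} then shows that the two ways
of generating semantics have only Moore's logic in common.

\begin{corollary}
\begin{enumerate}
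\item There is no modal logic $\mathcal S$ such that, for every modal
theory $T$, the consistent $\mathcal S$-expansions of $T$ are the
theories of the nonempty fixpoints of $D_T^{st}$.
\item $M$ is the only sound uniform method on all systems whose nonempty
fixpoints on modal theories can be described in this way by some logic
$\mathcal S$.
\end{enumerate}
\end{corollary}

\begin{proof}
The theories $T_1=\{p\}$ and $T_2=\{Kp\supset p,\ \neg Kp\supset p\}$ are
propositionally equivalent. So they have the same $\mathcal S$-expansions
for every $\mathcal S$. The set $Q_p$ is a fixpoint of $D^{st}_{T_1}$. On
the other hand, $\mathcal D^l_{T_2}(P,S)$ is $Q_p$ if $P\subseteq Q_p$ or
$S\not\subseteq Q_p$, and it is $\All$ otherwise. Hence $D^{st}_{T_2}(S)$
is $\All$ if $S\subseteq Q_p$, and $Q_p$ otherwise. This operator has no
fixpoint, which proves (1). Assertion (2) follows from (1), Theorem
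\ref{main} and the result of Shvarts.
\end{proof}

The corollary concerns the theory $T$ as it is written. Default logic can
be embedded in McDermott-Doyle logics if defaults are encoded by other
formulas \cite{tru91}.

\section{DISCUSSION AND FUTURE WORK}

We have shown that the operators of approximation fixpoint theory can be
derived from two general requirements on revision. Among sound uniform
methods on all systems, there is nothing between Moore's and Reiter's,
and nothing stricter than Reiter's.

The results also show what another algebraic semantics must give up.
Ultimate stable fixpoints \cite{dmt04} and grounded fixpoints
\cite{bvd15} are supported, and both reduce to the least fixpoint when
$M_A$ is monotone. So they reject $Q_p$ for $\{Kp\supset p\}$, unlike $M$
and $R^*$. They accept it for the theory $T_2$ above, unlike $R$. Hence
neither semantics is given by the fixpoints of a uniform method on all
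systems, or of a weakly uniform modular method, however that method is
defined.

Two questions remain. The proof of Theorem \ref{main} applies the method
to lattices that do not come from programs, and Corollary \ref{programs}
avoids this only by assuming modularity. We do not know whether soundness
and uniformity suffice for a method defined only on normal programs,
infinite ones included, or only on default theories. Second, our systems
correspond to symmetric deterministic approximating operators. It would
be interesting to classify the sound uniform methods for the
nondeterministic operators that arise from disjunctive rules.

\end{document}
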